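# RATES OF CONVERGENCE IN ADDITIVE REGRESSION WITH AN ARBITRARY KNOWN ERROR DISTRIBUTION, AND THE LIMITS OF THE DIMENSIONALITY REDUCTION PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive regression models with $q$-smooth components of at most $r$ variables are considered. The design density is bounded above and below, and the errors have a known but arbitrary distribution. Let $J(\eta)$ be the Fisher information of the errors after normal smoothing at scale $\eta$. When the model has two $r$-variate components in disjoint sets of variables, the minimax $L_1$-risk for the regression function modulo constants is of the order of the smallest $\eta$ with $n\eta^{2+r/q}J(\eta)\ge1$, up to logarithmic factors in $n$. For every $q<2$ there are error densities of bounded variation for which one $r$-variate function has a strictly better rate exponent than a sum of two, so the dimensionality reduction principle fails. For error densities without spikes, the principle holds when $q\ge2$, and the largest possible loss is determined when $q<2$.

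*Key words and phrases.* Additive regression, dimensionality reduction principle, irregular errors, optimal rates of convergence, smoothed Fisher information.

## 1. Introduction

Consider $n$ independent copies of a pair $(X,Y)$, where $X\in[0,1]^d$ and
$$Y=\theta(X)+\xi .$$
The error $\xi$ is independent of $X$ and has a known distribution $\mu$. The function $\theta$ is a sum of $q$-smooth components, each depending on at most $r$ coordinates. The dimensionality reduction principle of Stone (1985) says that such a sum can be estimated at the same rate as a single function of $r$ variables. For regular errors that rate is $n^{-q/(2q+r)}$ [Stone (1982, 1985, 1994)].

Nicoleris and Yatracos (1997) attained this rate in $L_1$ for any known family of conditional densities that is bi-Lipschitz in its parameter in $L_1$-distance. For a location family, this means that the error density has bounded variation. To prove optimality they needed a quadratic bound on the Kullback information, and they noted that without it their upper rate need not be the best one. Uniform errors are an example. Two questions remain: what is the optimal rate when regularity is dropped, and does the principle still hold?

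Answers are available when the squared Hellinger distance between $\mu$ and its translate by $t$ is of exact order $|t|^\beta$, as for the singularities studied by Ibragimov and Has'minskii (1981). The rate is then $n^{-q/(\beta q+r)}$; see Müller and Wefelmeyer (2010) and Jirak, Meister and Reiß (2014) for one variable, and Baraud, Birgé and Sart (2017) for general parameter spaces. In that situation the model enters only through its entropy, and the principle follows. For normal errors much finer forms of the principle are known [Horowitz, Klemelä and Mammen (2006); Jirak, Meister and Rohde (2026)].

In this paper $\mu$ is arbitrary. It need not have a density, moments or a Hellinger modulus of any particular order. Let $J(\eta)$ be the Fisher information of $\xi+\eta Z$, with $Z$ standard normal, and put
$$\delta_n=\inf\{\eta>0:\ n\,\eta^{2+r/q}J(\eta)\ge1\}.\tag{1.1}$$
The following is proved for design densities bounded above and below, with $\theta$ estimated up to an additive constant.

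1. If the model contains two $r$-variate components in disjoint sets of variables, its minimax $L_1$-risk is of order $\delta_n$, up to logarithmic factors in the sample size. This includes the completely additive model in every dimension $d\ge2$.
2. For every $q<2$ and every $r$, the principle fails for some error densities of bounded variation with all moments finite.
3. For error densities without spikes (assumption (A3) below), the principle holds for rate exponents when $q\ge2$. The counterexamples have no spikes, so 2 is the exact threshold in this class. For $q<2$ the smallest possible exponent of the additive model is found in terms of that of one component.

For instance, there is a bounded error density, not of bounded variation, for which the best exponent is $1/2$ for one Lipschitz function and $4/9$ for a sum of two. The rate $n^{-q/(2q+r)}$ always remains attainable. What fails is the equality of the optimal rates.

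The reason for the failure is the following. Suppose that the error density oscillates at two high frequencies $\omega$ and $\omega'$. One observation then carries information on $e^{i\omega\theta(x)}$ or $e^{i\omega'\theta(x)}$, which is useless while $\theta$ is uncertain at scale $1/\omega$. Two observations at nearly the same $x$ carry information on the beat $e^{i(\omega'-\omega)\theta(x)}$, which is useful. Such pairs are common in $r$ dimensions and rare in $2r$ dimensions. The main work is to show that in the additive model nothing can replace them, whatever $\mu$ is.

## 2. Definitions, models and assumptions. Related methods

Let $\Theta_{q,m}$ be the unit Hölder ball of order $q>0$ on $[0,1]^m$. Its elements have partial derivatives up to order $\lceil q\rceil-1$ bounded by 1, and those of the highest order are Hölder with exponent $q+1-\lceil q\rceil$ and constant 1. A family $\mathcal S$ of nonempty subsets of $\{1,\dots,d\}$ defines the *model*
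$$\Theta=\Big\{\sum_{S\in\mathcal S}\theta_S(x_S):\ \theta_S\in\Theta_{q,|S|}\Big\},$$
of *dimension* $r=\max_{S\in\mathcal S}|S|$. Two cases are singled out:

1. the *single* model, in which $\mathcal S$ has one element;
2. *split* models, in which $\mathcal S$ contains two disjoint sets $S_1,S_2$ of size $r$.

Throughout, $\rho=r/q$ and $\ell=\log n$.

**Definition 2.1.** Let $\|u\|=\inf_{c\in\mathbb R}\int|u(x)-c|\,dx$ and $\operatorname{osc}u=\sup u-\inf u$. The *risk* of a model is
$$R_n=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|,$$
randomized estimates being allowed. Its *exponent* is $\liminf_n(-\log R_n/\log n)$, the largest $\alpha$ such that $R_n\le n^{-\alpha+o(1)}$. The exponent of the single model is denoted by $\alpha_1$, that of a split model by $\alpha_2$, and $\alpha_0=1/(2+\rho)$ is Stone's exponent.

**Definition 2.2.** Let $\varphi_\eta$ be the $N(0,\eta^2)$ density, and put
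$$f_\eta=\mu*\varphi_\eta,\qquad J(\eta)=\int f_\eta'^2/f_\eta,\qquad j(\eta)=\eta^2J(\eta).$$
For $0\le\kappa\le\rho/2$ and real $n$, put
$$\delta_{n,\kappa}=\inf\{\varepsilon>0:\ n\,j(\eta)\,\eta^\rho(\varepsilon/\eta)^\kappa\ge1\text{ for some }0<\eta\le\varepsilon\}.$$
Thus $\delta_{n,0}=\delta_n$. Finally, let
$$\kappa_q=\rho/2\ \ (q\le1),\qquad \kappa_q=(2-q)\rho/2\ \ (1<q<2),\qquad \kappa_q=0\ \ (q\ge2).$$

The assumptions are:

(A1) The error distribution $\mu$ is known, and $\xi$ is independent of $X$.

(A2) The density $g$ of $X$ satisfies $0<g_-\le g\le g_+<\infty$.

(A3) (*No spikes.*) For some constant $C_\mu$, the measure $\mu$ has a density bounded at each $y$ by $C_\mu h^{-1}\mu[y-h,y+h]$, for all $0<h\le1$.

Assumptions (A1) and (A2) are always in force. The estimates do not use $g$, and the lower bounds hold when $g$ is known. Assumption (A3) is made only where stated. It holds for the normal, uniform and exponential densities. It is preserved by mixing translates, and by multiplying the density by a function bounded above and below.

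The letters $c,C$ denote positive constants that depend only on $q,d,g_-,g_+$, and in Theorem 5.3 also on its parameters. All statements concern large $n$, where how large may depend on $\mu$. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, and write $\mathrm{KL}$ for the Kullback information.

Several of the tools have earlier sources. Smoothed Fisher information was used for a location parameter by Gupta, Lee, Price and Valiant (2022). Selection by robust tests goes back to Le Cam (1973) and Birgé (1983), and the test used here is that of Baraud and Birgé (2018). Recovering a smooth function from local phase estimates is studied by Fanuel and Tyagi (2022). Replacing many weak observations by a few strong ones is the idea of information percolation [Abbe and Boix-Adserà (2020); Polyanskiy and Wu (2020)]. The erasure channels of that method would reveal too much here, so they are replaced by channels that see only high frequencies. These are built from a decomposition of Calderón–Zygmund type. Fano's lemma and the Varshamov–Gilbert bound are used as in Tsybakov (2009).

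## 3. Some results for a general error distribution

Proofs are collected in the Appendix.

**Lemma 3.1.** *Let $D_\eta(t)=H(f_\eta,f_\eta(\cdot-t))$.*

(a) *$J$ is positive and nonincreasing, and $j\le1$. Hence*
$$n^{-1/\rho}\le\delta_{n,\kappa}\le\delta_n\le\{nJ(1)\}^{-\alpha_0}.$$

(b) *$D_\eta$ is even and subadditive, and $D_\eta(t)\le|t|J(\eta)^{1/2}/2$. For any probability $\Pi$,*
$$H^2(f_\eta*\Pi,f_\eta)\le \tfrac14J(\eta)\int t^2\,d\Pi(t).$$

(c) *If $J(\eta/2)\le\Lambda J(\eta)$, then $D_\eta(t)\ge|t|J(\eta)^{1/2}/4$ for $|t|\le\eta/(4\sqrt\Lambda)$.*

The next lemma is known, and its short proof is recalled for completeness.

**Lemma 3.2.** *Given $n$ observations from a density $s$, one can select $\hat p$ among densities $p_1,\dots,p_m$ so that*
$$EH^2(s,\hat p)\le C\Big\{\min_kH^2(s,p_k)+n^{-1}\log(2m)\Big\}.$$
*The rule uses only the ratios $p_k/p_l$ and symmetric approximations of $H(p_k,p_l)$ that are correct within constant factors.*

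A *channel* $W$ is a Markov kernel, and $W\Pi$ is the law of its output when the input has law $\Pi$.

**Lemma 3.3.** *Let $W,V$ be channels and $W^*,V^*$ probabilities such that*
$$\mathrm{KL}(W\Pi,W^*)\le e+\mathrm{KL}(V\Pi,V^*)\quad\text{for all }\Pi.$$
*Let $P_W,P_V$ be the laws of $n$ conditionally independent outputs for one random input. Then*
$$\mathrm{KL}(P_W,W^{*\otimes n})\le ne+\mathrm{KL}(P_V,V^{*\otimes n}).$$

## 4. Discretization

For the lower bounds, both the parameter and the error distribution are decomposed by scale. In this section $X$ is uniform. The letter $\tau$ denotes *negligible* quantities, that is, quantities smaller than every negative power of $n$.

Fix $0\le\kappa\le\rho/2$ and $n\le N\le n^2$. Put
$$\eta_k=2^{-k-1}\delta_{N,\kappa},\qquad b=\ell^2\eta_0,\qquad v_k=N^{-1}\eta_k^{-\rho}2^{-k\kappa}.$$
The $v_k$ increase geometrically, and Definition 2.2 gives
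$$j(\eta_k)\le v_k,\qquad k\ge0.\tag{4.1}$$
Let $m_k$ be the largest power of 2 with $m_k^{-q}\ge\ell^3\eta_k$, and let $L$ be the first index with $m_L\ge n^4$. Then $L\le C\ell$, $\eta_L\ge n^{-C}$ and $v_L\ge1$. The *cubes of level $k$* are those of the grid of side $1/m_k$ in $[0,1]^r$.

**The nuisance function.** Let $\chi$ be smooth, equal to 1 on $[0,1]^r$ and supported in $(-1/2,3/2)^r$. Let $\chi_Q$ be its rescaling to a cube $Q$ with center $x_Q$. Define
$$\zeta(x)=\sum_{k=0}^L\ \sum_{Q\text{ of level }k}\chi_Q(x)\{A_{k,Q}+G_{k,Q}\cdot(x-x_Q)\}.$$
All coefficients are independent. The variable $A_{k,Q}$ is the sum of $\lceil\ell^{3/2}\rceil$ independent variables uniform on $[-C_0\eta_k,C_0\eta_k]$, where $C_0$ is a large constant. The vector $G_{k,Q}$ is uniform on $[-\eta_km_k,\eta_km_k]^r$.

Each level has Hölder norm at most $C\ell^{-3/2}$. Hence $\zeta$ has Hölder norm $o(1)$. Also $|\zeta|\le C\ell^{3/2}\eta_0=o(b)$.

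**The error density.** Let $f$ be the convolution of $\mu$ with the uniform density on $[-\eta_L,\eta_L]$. Let $p_0$ be the convolution of $f*\varphi_{\eta_0}$ with the density proportional to $(1+y^2/b^2)^{-2}$. Then
$$p_0(y+t)\le C(1+|t|/b)^4p_0(y),\qquad \int_{y-b}^{y+b}f\le Cb\,p_0(y).\tag{4.2}$$
The second inequality gives $f\le n^Cp_0$, and $f\le\ell p_0$ under (A3). Put
$$\Gamma(x)=\frac{x^2}{1+|x|},\qquad \mathcal E(\psi)=\int\Gamma(\psi/p_0)\,p_0 .$$

**Proposition 4.1.** *There are functions $\psi_0,\dots,\psi_L$ such that:*

(a) *$\|\psi_k\|_1\le C$, and the Fourier transform of $\psi_k$ vanishes on $[-1/\eta_k,1/\eta_k]$;*

(b) *$-C\ell^3p_0\le\psi_k\le f+C\ell^3p_0$ and $\mathcal E(\psi_k)\le C\ell^4v_k$;*

(c) *for every probability $\Pi$ on $[-b,b]$,*
$$\mathrm{KL}(f*\Pi,p_0)\le C\ell^6v_0+C\ell^2\sum_{k=0}^L\mathcal E(\psi_k*\Pi).$$

Let $\theta$ be a random function with $|\theta|\le b$. Let $P$ be the law of $n$ regression observations with error density $f$, and let $P^*$ be their law when $Y$ is independent of $X$ and has density $p_0$.

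A *sparse experiment* consists, for each $k\le L$, of an independent Poisson number, with mean $n_k$, of *observations of level $k$*. Each of these is a uniform point $X$ together with the output of a channel $V_k$ at the input $\theta(X)$. Its law is denoted by $\tilde P$, and by $\tilde P^*$ when the outputs are drawn instead from fixed laws $V_k^*$.

**Proposition 4.2.** *There is a sparse experiment with $n_k\le\ell^Cnv_k$ such that, for every law of $\theta$,*
$$\mathrm{KL}(P,P^*)\le\ell^Cnv_0+\mathrm{KL}(\tilde P,\tilde P^*).\tag{4.3}$$
*It can be chosen to have property* (a) *below. Under* (A3) *it can alternatively be chosen to have property* (b).

(a) *The density of $V_k(t)$ with respect to $V_k^*$ is at most $n^C$. Moreover,*
$$\|EV_k(t+A_{k,Q})-V_k^*\|_1\le\tau$$
*whenever $|t+A_{k,Q}|\le b$ almost surely.*

(b) *The output of $V_k(t)$ is a pair $(\omega,\vartheta)$. The frequency $\omega$ has a fixed law on $\{|\omega|\ge1/(2\eta_k)\}$, and the angle $\vartheta$ has density $\{1+\cos(\vartheta-\omega t)\}/2\pi$. Under $V_k^*$ the angle is uniform.*

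Property (a) says that an observation of level $k$ is worthless as soon as it has a nuisance coefficient of that level to itself.

## 5. Estimates and rates of convergence

Let $c_1$ be a small constant and $C_1$ a large one, chosen in this order. Put
$$\delta=\delta_{n/(C_1\ell^2)},\qquad a=c_1\delta,\qquad m=\lceil a^{-1/q}\rceil,\qquad D=D_\delta,\qquad J=J(\delta).$$
Add independent $N(0,\delta^2)$ variables to the responses, and divide $[0,1]^d$ into cubes $Q$ of side $1/m$. Write $\operatorname{av}_Q$ for the Lebesgue average over $Q$.

**Lemma 5.1.** *For every model of dimension $r$ and every cube $Q$, a subsample of size at least $cn/\ell$ gives an estimate $\tilde\theta_Q$ with*
$$E\operatorname{av}_QD^2(\tilde\theta_Q-\theta)\le Ca^2J.$$
*The constant $C$ does not depend on $c_1$.*

Since $D$ may nearly vanish far from the origin, $\tilde\theta_Q$ need not be close to $\theta$. Smoothness removes this ambiguity, apart from one constant.

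**Definition 5.1.** Compute $\tilde\theta_Q$ on each of $\lceil C\ell\rceil$ disjoint subsamples. Call $\theta'$ *compatible* if, for every $Q$, more than half of these estimates satisfy
$$\operatorname{av}_QD^2(\tilde\theta_Q-\theta')\le C_2a^2J,$$
where $C_2$ is a large constant independent of $c_1$. The estimate $\hat\theta_n$ is the first compatible element of a finite subset of $\Theta$ that is $a$-dense in sup-norm. If there is none, it is 0.

**Theorem 5.1.** *For every $\mu$, every model of dimension $r$ and every $\theta$ in the model,*
$$P\{\operatorname{osc}(\hat\theta_n-\theta)>C\delta\}\le n^{-1/\rho}.$$
*In particular, $R_n\le C\delta_{n/(C_1\log^2n)}$.*

**Theorem 5.2.** *Let the model have dimension $r$.*

(a) *If it is split, then for every $\mu$, $\ R_n\ge c\,\delta_{n\log^Cn}$.*

(b) *For every $\mu$, $\ R_n\ge c\,\delta_{n\log^Cn,\ \rho/2}$.*

(c) *Under* (A3), *$\ R_n\ge c\,\delta_{n\exp(C\sqrt{\log n}),\ \kappa_q}$.*

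**Corollary 5.1.**

(a) *For every $\mu$, all split models of dimension $r$ have the exponent*
$$\alpha_2=\liminf_n(-\log\delta_n/\log n).$$

(b) *If $q\ge2$ and* (A3) *holds, every model of dimension $r$ has this exponent, including the single model.*

(c) *If $j(\eta)=\eta^{\beta+o(1)}$ as $\eta\to0$, then $R_n=n^{-q/(\beta q+r)+o(1)}$ for every model of dimension $r$.*

The next theorem describes how far the principle can fail. The condition in its first part always holds with $\gamma=0$. It holds with $\gamma=1$ for densities of bounded variation.

**Theorem 5.3.** *Let $0\le\gamma<2$.*

(a) *If $j(\eta)\le\eta^{\gamma-o(1)}$, then $\alpha_0\le\alpha_2\le\alpha_1\le1/(\gamma+\rho)$ and*
$$\alpha_2-\alpha_0\ \ge\ (\alpha_1-\alpha_0)\,\frac{1-\kappa/(\gamma+\rho)}{1-\kappa\alpha_1}\tag{5.1}$$
*with $\kappa=\rho/2$. Under* (A3), *inequality* (5.1) *holds with $\kappa=\kappa_q$.*

(b) *Let $q<2$ and $\alpha_0<\alpha<1/(\gamma+\rho)$. There is a bounded error density, satisfying* (A3) *and $j(\eta)\le C\eta^\gamma$, for which $\alpha_1=\alpha$ and* (5.1) *is an equality with $\kappa=\kappa_q$. In particular,*
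$$\alpha_2<\alpha_1 .$$
*If $\gamma\ge1$, this density has bounded variation and all its moments are finite.*

The example in the Introduction is the case $q=r=1$, $\gamma=0$, $\alpha=1/2$.

**Remark 5.1.** The additive constant can be estimated on a second sample, from the empirical characteristic function of the residuals at a small fixed frequency. The error is of the order of $n^{-1/2}$ plus the oscillation of the error of the first estimate. Thus the upper bounds of Theorems 5.1 and 5.3(b) hold for the ordinary $L_1$-risk with an added term $O(n^{-1/2})$. The lower bounds hold for it unchanged.

**Remark 5.2.** Part (b) of Theorem 5.3 bounds the risk of the single model for all large $n$, and shows that the split model is polynomially worse along a subsequence. Whether the principle can fail for $q\ge2$ when (A3) is violated is not decided here. Multiplicative and projection pursuit models, and families other than location families, are not treated. No claim is made about computing time.

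## APPENDIX

**Proof of Lemma 3.1.** The score $s=f_\eta'/f_\eta$ equals $-E(Z\mid\xi+\eta Z)/\eta$. Hence $j\le1$, and $s$ has moments of all orders. Convolution does not increase Fisher information. This gives (a).

Since $D_\eta(t)$ is the $L_2$-distance between two translates of $\sqrt{f_\eta}$, and $\|(\sqrt{f_\eta})'\|_2^2=J(\eta)/4$, the first assertions of (b) follow. The last one follows from the convexity of $H^2$.

For (c), let $\sigma^2=3\eta^2/4$. From $f_\eta''=f_{\eta/2}'*\varphi_\sigma'$ and the Cauchy–Schwarz inequality,
$$\int f_\eta''^2/f_\eta\le J(\eta/2)/\sigma^2 .$$
Integrating $(f_\eta s^3)'=3s^2f_\eta''-2f_\eta s^4$ gives $\int f_\eta s^4\le\frac94\int f_\eta''^2/f_\eta$. Now
$$(\sqrt{f_\eta})''=f_\eta''/(2\sqrt{f_\eta})-s^2\sqrt{f_\eta}/4,$$
so this function has $L_2$-norm at most $2\{\Lambda J(\eta)\}^{1/2}/\eta$. Taylor's formula in $L_2$ yields
$$D_\eta(t)\ge|t|J(\eta)^{1/2}/2-t^2\{\Lambda J(\eta)\}^{1/2}/\eta.\qquad\square$$

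**Proof of Lemma 3.2.** Say that $p'$ beats $p$ if the sample mean of
$$T=(\sqrt{p'}-\sqrt p)/(\sqrt{p'}+\sqrt p)$$
is nonnegative. Let $p$ be the candidate closest to $s$, and put $h=H(p,p')$ and $h_0=H(s,p)$. Then
$$\int Tp=-\frac14\int(\sqrt p-\sqrt{p'})^2\,\frac{3\sqrt p+\sqrt{p'}}{\sqrt p+\sqrt{p'}}\le-\frac{h^2}4 .$$
Also $\int T(s-p)\le h_0^2+2h_0h$ and $\int T^2s\le2h_0^2+2h^2$. If $h\ge20h_0$, Bernstein's inequality shows that $p'$ beats $p$ with probability at most $e^{-cnh^2}$.

Select the candidate that minimizes the largest approximate distance to a candidate beating it. One of $\hat p$ and $p$ beats the other, so
$$H(\hat p,p)\le C\max\{H(p,p'):p'\text{ beats }p\}.$$
Apply a union bound and integrate the tail. $\square$

**Proof of Lemma 3.3.** Replace the outputs of $W$ by outputs of $V$ one at a time. By the chain rule, the divergence is that of the other $n-1$ outputs plus $E\,\mathrm{KL}(W\Pi,W^*)$, where $\Pi$ is the conditional law of the input given those outputs. Each replacement therefore lowers the divergence by at most $e$. $\square$

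**Proof of Proposition 4.1.** The function $\Gamma$ is even and convex, and $\Gamma(\lambda x)\le\lambda^2\Gamma(x)$ for $\lambda\ge1$. Hence, for functions $u,u_i$ and densities $p$,
$$\mathcal E\Big(\sum_{i=1}^mu_i\Big)\le m\sum_{i=1}^m\mathcal E(u_i),\qquad \mathcal E(u)\le\|u\|_1,\qquad \mathcal E(p-p_0)\le4H^2(p,p_0).$$
By (4.2) and Jensen's inequality, $\mathcal E$ grows by at most a constant factor under convolution with a probability on $[-b,b]$, or with a fixed Schwartz kernel at a scale not exceeding $b$. Such convolutions also preserve bounds of the form $|u|\le\lambda p_0$, up to a constant.

Take a real even kernel $K$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Choose it so that $|K(y)|\le C\exp(-|y|^{3/4})$, which a cutoff of Gevrey class allows. Put $K_k(y)=K(y/\eta_k)/\eta_k$.

*Step 1: smoothed versions of $f$.* Let $F_k=f*\varphi_{\eta_k}$. Its Fisher information is at most $J(\eta_k)$. By Lemma 3.1(b) and (4.1), $H^2(F_k,F_{k-1})\le v_k$ and $H^2(F_0,p_0)\le C\ell^4v_0$. Since the $v_k$ increase geometrically,
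$$H^2(F_k,p_0)\le C\ell^4v_k.\tag{A.1}$$
Also $\mathcal E(p_0(\cdot-t)-p_0)\le t^2J(\eta_0)$.

Write $f*K_k=F_k*\tilde K_k$, where $\tilde K$ is the Schwartz kernel with Fourier transform $\hat K(\omega)e^{\omega^2/2}$. Then
$$f*K_k-p_0=(F_k-p_0)*\tilde K_k+(p_0*\tilde K_k-p_0),$$
and consequently
$$\mathcal E(f*K_k-p_0)\le C\ell^4v_k.\tag{A.2}$$

*Step 2: removal of the spikes.* For $k<L$ let
$$\Omega_k=\Big\{y:\int_{y-\eta_k}^{y+\eta_k}f>C_*\eta_kp_0(y)\Big\},$$
where $C_*$ is a large constant, and let $\Omega_L=\mathbb R$. Let $\nu_k$ be the restriction of $f$ to $\Omega_k\setminus\bigcup_{i<k}\Omega_i$, so that $f=\sum_k\nu_k$.

Let $I$ be an interval of length $\eta_k$. If $k\ge1$ and $\nu_k$ does not vanish on $I$, then $I$ contains a point outside $\Omega_{k-1}$, and so $\int_I\nu_k\le C\int_Ip_0$. For $k=0$, (4.2) gives the same bound with $C\ell^2$ in place of $C$. It follows that
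$$\nu_k*|K_k|\le C\ell^2p_0.\tag{A.3}$$

If $k<L$ and $I$ meets $\Omega_k$, then on $I$ we have both $F_k\ge4p_0$ and $F_k\ge c\eta_k^{-1}\int_If$. Thus $\int_If\le C\int_I(\sqrt{F_k}-\sqrt{p_0})^2$. Summing over a partition of the line into such intervals and using (A.1),
$$\|\nu_k\|_1\le C\ell^4v_k.\tag{A.4}$$
This also holds for $k=L$, because $v_L\ge1$.

*Step 3: the decomposition.* Put
$$\tilde\nu_k=\nu_k-\nu_k*K_k,\qquad h=\sum_{k=0}^L\nu_k*K_k,\qquad \psi_k=\tilde\nu_k+h*(K_{k+1}-K_k).$$
Since $h=h*K_{L+1}$, we have $f=h*K_0+\sum_k\psi_k$. Part (a) is clear, as $\|h\|_1\le\|K\|_1$. By (A.3), $|h|\le C\ell^3p_0$, and the pointwise bounds in (b) follow.

The supports of the Fourier transforms show that $\tilde\nu_i*K_k=0$ for $i>k$. Hence
$$h*K_k=f*K_k-\sum_{i\le k}\tilde\nu_i*K_k .$$
By (A.2) and (A.4), $\mathcal E(h*K_k-p_0)\le C\ell^4v_k$ for $k\le L+1$. Together with (A.4), this completes (b).

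Since $f*\Pi\le n^Cp_0$, we have $\mathrm{KL}(f*\Pi,p_0)\le C\ell\,\mathcal E(f*\Pi-p_0)$. Write $f*\Pi-p_0$ as the sum of $(h*K_0-p_0)*\Pi$, of $p_0*\Pi-p_0$ and of the $L+1$ terms $\psi_k*\Pi$. For each of the first two terms, $\mathcal E$ is at most $C\ell^4v_0$. This proves (c). $\square$

**Proof of Proposition 4.2.** It is enough to find channels $V_k$ and numbers $\pi_k\le\ell^Cv_k$ such that
$$\mathcal E(\psi_k*\Pi)\le\pi_k\,\mathrm{KL}(V_k\Pi,V_k^*)+\tau\tag{A.5}$$
for all $\Pi$ on $[-b,b]$. To see this, let $V$ be the sparse experiment with Poisson means $C\ell^2\pi_k$, regarded as a channel whose input is the function $\theta$. The divergence from a product measure is at least the sum of the marginal divergences. Apply Proposition 4.1(c) and (A.5) to the law of $\theta(x)$ and integrate over $x$. This verifies the hypothesis of Lemma 3.3 with $e\le\ell^Cv_0$. Finally, $n$ copies of $V$ form a sparse experiment with means $n_k=C\ell^2n\pi_k$.

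(a) First note that if $z,z_1,\dots,z_s$ are independent, identically distributed and centered, with $sE\Gamma(z)\le C$, then
$$E\Gamma(z_1+\dots+z_s)\ge c\,s\,E\Gamma(z).\tag{A.6}$$
Indeed, subtracting independent copies changes each side by a factor between 1 and 4. We may therefore assume that $z$ has a nonnegative characteristic function $1-w(u)$. For $0\le u\le1$ we have $sw(u)\le C$, and hence $1-\{1-w(u)\}^s\ge csw(u)$. Since $\Gamma(x)$ is within constant factors of $\int_0^1(1-\cos ux)u^{-2}\,du$, (A.6) follows.

Let $s=\lceil1/(\ell^4v_k)\rceil\le n^C$. By Proposition 4.1, $s\,\mathcal E(\psi_k*\Pi)\le C$ for all $\Pi$. Let $V_k^*$ be the law of $s$ independent variables $y_i$ with density $p_0$, and put
$$Z_t=\sum_{i=1}^s\frac{\psi_k(y_i-t)}{p_0(y_i)},\qquad|t|\le b .$$
Under $V_k^*$ the summands are centered and are bounded below by $-B$, where $B=C\ell^3$. Since $e^{-x}\le1-x+C\Gamma(x)$ for $x\ge-1$, we get $Ee^{-Z_t/B}\le C$. Hence $E(1+\ell^{-5}Z_t)_-$ is negligible.

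Define $V_k(t)$ by the density proportional to $(1+\ell^{-5}Z_t)_+$ with respect to $V_k^*$. This density is at most $n^C$, and it lies within $\tau$ of $1+\ell^{-5}Z_t$ in $L_1(V_k^*)$. By $\mathrm{KL}\ge H^2$ and (A.6),
$$\mathrm{KL}(V_k\Pi,V_k^*)\ge cE\Gamma\Big(\ell^{-5}\int Z_t\,d\Pi\Big)-\tau\ge c\ell^{-10}s\,\mathcal E(\psi_k*\Pi)-\tau .$$
This is (A.5).

Let $U$ be the uniform density on $[-C_0\eta_k,C_0\eta_k]$. If $C_0$ is large, $\|U-U*K_{k-1}\|_1\le1/2$. Any $\psi$ whose Fourier transform vanishes on $[-1/\eta_k,1/\eta_k]$ satisfies $\psi*K_{k-1}=0$, and so $\|\psi*U\|_1\le\|\psi\|_1/2$. By iteration, the convolution of $\psi_k$ with the law of $A_{k,Q}$ has negligible $L_1$-norm. This gives the last assertion of (a).

(b) Under (A3), $|\psi_k|\le C\ell^3p_0$, so $\int\psi_k^2/p_0\le C\ell^7v_k$. Let $K^\circ$ be the restriction of $K_{k-1}$ to $[-b,b]$, and put $\Pi^\circ=\Pi-\Pi*K^\circ$. The decay of $K$ and the identity $\psi_k*K_{k-1}=0$ give
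$$|\psi_k*\Pi-\psi_k*\Pi^\circ|\le\tau p_0,\qquad |\hat\Pi^\circ(\omega)|\le C|\hat\Pi(\omega)|\,1\{|\omega|\ge1/(2\eta_k)\}+\tau .$$
Let $\psi_{k,i}$ be the restriction of $\psi_k$ to $[ib,(i+1)b)$. The signed measure $\Pi^\circ$ is carried by $[-2b,2b]$. By (4.2) and Plancherel's formula,
$$\int\frac{(\psi_k*\Pi^\circ)^2}{p_0}\le C\sum_i\frac{\|\psi_{k,i}*\Pi^\circ\|_2^2}{p_0(ib)}=\int|\hat\Pi^\circ|^2\,d\sigma_k .$$
The measure $\sigma_k$ does not depend on $\Pi$, and its mass is at most $C\ell^7v_k$.

Draw $\omega$ from the normalized restriction of $\sigma_k$ to $\{|\omega|\ge1/(2\eta_k)\}$. By Pinsker's inequality, $\mathrm{KL}(V_k\Pi,V_k^*)\ge cE|\hat\Pi(\omega)|^2$. Since $\mathcal E(u)\le\int u^2/p_0$, (A.5) follows. $\square$

**Proof of Lemma 5.1.** Let $n'=n/(C_1\ell^2)$. By (1.1) and the monotonicity of $J$,
$$n'\delta^{2+\rho}J(\delta)\ge1>n'(\delta/2)^{2+\rho}J(\delta/2).\tag{A.7}$$
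If $C_1$ is large enough, given $c_1$, it follows that $m^r\ell^2/n\le a^2J$.

Write $Q=I_1\times\dots\times I_d$, and let $Q_S=\{x:x_i\in I_i\text{ for }i\in S\}$. By induction on $|S|$ we construct estimates $\tilde\theta^S$ on $Q_S$, for all $S\subset\{1,\dots,d\}$, such that
$$E\operatorname{av}_{Q_S}D^2(\tilde\theta^S-\theta)\le Ca^2J.\tag{A.8}$$
Each $S$ uses its own part of the subsample and its own independent uniform point $z\in[0,1]^d$.

For $T\subset S$, let $x^T$ be $x$ with its coordinates in $S\setminus T$ replaced by those of $z$. If $x$ is uniform on $Q_S$, then $x^T$ is uniform on $Q_T$. Put
$$\Delta(x)=\sum_{T\subset S}(-1)^{|S\setminus T|}\theta(x^T),\qquad \bar\theta(x)=-\sum_{T\subsetneq S}(-1)^{|S\setminus T|}\tilde\theta^T(x^T).$$
By subadditivity of $D$ and the induction hypothesis,
$$E\operatorname{av}_{Q_S}D^2(\bar\theta+\Delta-\theta)\le Ca^2J.$$

Every component of $\theta$ whose set of variables does not contain $S$ cancels in $\Delta$. If all components cancel, take $\tilde\theta^S=\bar\theta$.

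Otherwise, each remaining component needs to be described on at most $m^{r-|S|}$ cubes. Use Taylor polynomials with rounded coefficients on these cubes. Then $\Delta$ lies within $Ca$, uniformly on $Q_S$, of a member of a fixed family $\{\Delta_i\}$ with log-cardinality at most $Cm^{r-|S|}\ell$.

Apply Lemma 3.2 to the candidates $\bar\theta+\Delta_i$, replacing the observations with $X\notin Q_S$ by a dummy symbol. The squared Hellinger distance between the laws given by $\theta'$ and $\theta''$ is $\int_{Q_S}D^2(\theta'-\theta'')g$. It is known within constant factors, and the likelihood ratios do not involve $g$. Dividing by the volume $m^{-|S|}$ bounds the left side of (A.8) by $C(a^2J+m^r\ell^2/n)$. This proves (A.8). Finally take $S=\{1,\dots,d\}$. $\square$

**Proof of Theorem 5.1.** The constants in this proof do not depend on $c_1$. By (A.7) and Lemma 3.1(c), there is $c_2>0$ with
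$$D(t)\ge|t|\sqrt J/4\quad\text{for }|t|\le c_2\delta.\tag{A.9}$$

By Markov's and Hoeffding's inequalities and a union bound, the following holds with probability at least $1-n^{-1/\rho}$: for every $Q$, more than half of the estimates satisfy $\operatorname{av}_QD^2(\tilde\theta_Q-\theta)\le Ca^2J$. On this event, the element of the dense subset nearest to $\theta$ is compatible. Two majorities intersect, so $u=\hat\theta_n-\theta$ satisfies
$$\operatorname{av}_QD^2(u)\le Ca^2J\quad\text{for every }Q.\tag{A.10}$$

On $Q$, the function $u$ is within $Ca$ of a polynomial $p$ of degree less than $q$, and $p$ also satisfies (A.10). Rescale $Q$ to the unit cube, and suppose that $w=\operatorname{osc}p>0$. By equivalence of norms on polynomials, there are an index $i$ and a subcube of side $c$ on which $cw\le|\partial_ip|\le Cw$. Each segment of this subcube in direction $i$ is mapped by $p$ onto an interval of length at least $c^2w$.

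Since $D^2(t)+D^2(t+v)\ge D^2(v)/2$, a change of variables gives
$$\operatorname{av}_QD^2(p)\ge c'D^2(v)\quad\text{for }0\le v\le c^2w/2 .$$
Take $v=\min(c^2w/2,c_2\delta)$. By (A.9) and (A.10), $v\le Ca$. If $c_1$ is small, this forces $w\le Ca$.

Thus $u$ oscillates by at most $Ca$ on each cube. With (A.10), this gives $D(u(x))\le Ca\sqrt J$ for all $x$, and hence $D(u(x)-u(x'))\le Ca\sqrt J$ for all $x,x'$. By continuity, these differences take every value in $[0,\operatorname{osc}u]$. Applying (A.9) at $\min(\operatorname{osc}u,c_2\delta)$ gives $\operatorname{osc}u\le Ca$ when $c_1$ is small. The bound on $R_n$ follows because $n^{-1/\rho}\le\delta$. $\square$

**Proof of Theorem 5.2.** By rejection sampling, $\lceil4g_+n\rceil$ observations with uniform design produce $n$ observations with design $g$, except with exponentially small probability. We may therefore take $X$ uniform.

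Use Section 4 with $\kappa=0$ in (a), $\kappa=\rho/2$ in (b) and $\kappa=\kappa_q$ in (c). Take $N=n\ell^{C'}$ in (a) and (b), and $N=n\exp(C'\sqrt\ell)$ in (c), with $C'$ large. Let $S_1\in\mathcal S$ have size $r$.

The Varshamov–Gilbert construction, with bumps of integral zero, gives at least $\exp(cb^{-\rho})$ functions $\theta_0$ of $x_{S_1}$. They have Hölder norm at most $1/2$, sup-norm at most $b/2$ and mutual distances $\|\cdot\|$ at least $cb$. To each of them add:

- the function $\zeta(x_{S_1})$;
- in case (a), an independent copy of $\zeta$ evaluated at $x_{S_2}$;
- the function $\sum_Q\chi_Q(x_{S_1})A_Q^*$, where $Q$ runs over the cubes of level $L$ and the $A_Q^*$ are independent and uniform on $[-\eta_L,\eta_L]$.

The result belongs to the model and lies within $o(b)$ of $\theta_0$. So an estimate with risk a small multiple of $b$ would identify $\theta_0$ with probability at least $1/2$.

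With probability $1-o(1)$, no coefficient $A_Q^*$ affects two design points. On that event, the last term adds to each error an independent uniform variable and further independent noise. It is therefore enough to consider the experiment without this term and with error density $f$. By Fano's lemma, it remains to show that $\mathrm{KL}(P,P^*)=o(b^{-\rho})$, uniformly in $\theta_0$.

Now $\ell^Cnv_0=\ell^C(n/N)\eta_0^{-\rho}=o(b^{-\rho})$. By (4.3), only $\mathrm{KL}(\tilde P,\tilde P^*)$ has to be bounded. We shall use
$$n_km_k^{-r}\le\ell^C(n/N)2^{-k\kappa},\tag{A.11}$$
and the fact that $b^{-\rho}$ exceeds a positive power of $n$.

*Free observations.* For (a) and (b), take the experiment of Proposition 4.2(a), and condition on the levels and the design points. Consider an observation of level $k$ and a block $S_i$ that carries a copy of $\zeta$. Another observation is an *$S_i$-neighbor* of it if their $S_i$-coordinates are within $2/m_k$ in sup-distance. An observation is *free* in a set if, for one of these blocks, it has no neighbor in the set.

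A free observation has a coefficient $A_{k,Q}$ that enters its input with weight 1 and enters no other input in the set. By Proposition 4.2(a), its output can be replaced by an independent draw from $V_k^*$, at a cost $\tau$ in total variation.

Suppose that after $B$ observations are deleted, the remaining $M$ can be exhausted by successively removing free ones. Their joint law is then within $M\tau$ of the reference law, and its density is at most $n^{CM}$. Its divergence is thus at most $CM^2\ell\tau$. By the chain rule, restoring a deleted observation adds at most $C\ell$. Averaging,
$$\mathrm{KL}(\tilde P,\tilde P^*)\le C\ell\,EB+\tau.\tag{A.12}$$

(a) A *circuit* is a sequence $i_1,\dots,i_h$ of distinct observations, $h\ge2$, with the following property. With $i_{h+1}=i_1$, each $i_{u+1}$ is a neighbor of $i_u$, and the block used alternates between $S_1$ and $S_2$ as $u$ runs from 1 to $h$.

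In a nonempty set with no free observation, one can follow neighbors in alternating blocks until an observation is repeated. Such a set therefore contains a circuit. So it suffices to delete all observations that lie on circuits.

For a given sequence with levels $k_1,\dots,k_h$, the constraints in each block form a forest. The coordinates in the two blocks are independent, because $S_1\cap S_2=\emptyset$. Hence each of the two alternating patterns has probability at most $\prod_u(4/m_{k_u})^r$. By the formula for Poisson factorial moments and (A.11),
$$EB\le2\sum_{h\ge2}h\Big(4^r\sum_kn_km_k^{-r}\Big)^h\le1 .$$
By (A.12), part (a) follows.

(b) Delete every observation that has an $S_1$-neighbor of the same or a lower level. The others can be removed in decreasing order of level. Since $\kappa=\rho/2$,
$$EB\le C\sum_kn_km_k^{-r}\sum_{i\le k}n_i\le\ell^C(n/N)^2\eta_0^{-\rho}.$$
By (A.12), part (b) follows.

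(c) For $q\le1$ this follows from (b). Let $q>1$, and take the experiment of Proposition 4.2(b). Write $e_n$ for factors bounded by $\exp(C\sqrt\ell)$, where $C$ does not depend on $C'$.

Let $u$ be the difference of two independent copies of $\zeta$. The second moment of the likelihood ratio is
$$1+\chi^2(\tilde P,\tilde P^*)=E\exp\Big\{\frac12\sum_kn_k\,E_{\omega}^{(k)}\int\cos(\omega u(x))\,dx\Big\},$$
where $E^{(k)}_\omega$ averages over the frequency of level $k$.

For each $k$, choose levels $0=k_0<\dots<k_T=k$ with gaps at most $\sqrt\ell+1$ and with $T\le C\sqrt\ell$. Color each cube by the parities of its $r$ grid indices. Classify the cubes of level $k$ by the colors of the cubes containing them at the levels $k_0,\dots,k_T$. There are at most $e_n$ classes. By Jensen's inequality over levels, frequencies and classes, it suffices to bound
$$\Xi=E\exp\Big\{\lambda\int_\Omega\cos(\omega u(x))\,dx\Big\}.$$
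Here $|\omega|\ge1/(2\eta_k)$, the set $\Omega$ is the union of the cubes in one class, and $0\le\lambda\le e_nn_k$. By (A.11),
$$\iota:=\lambda m_k^{-r}\le e_n(n/N)2^{-k\kappa}\le1.$$

Expand the exponential and the cosines in $\Xi$. This gives a positive combination of characteristic functions of linear forms in $u$. Each of these is a product, over the coefficients of $u$, of factors in $[0,1]$. Therefore setting coefficients to zero can only increase $\Xi$.

Keep only the gradient coefficients of the prescribed colors at the levels $k_0,\dots,k_T$, and the constant coefficients of the prescribed color at level $k$. The function $\chi_Q$ vanishes on all other cubes of the color of $Q$. Thus $u$ is now affine on each cube $Q\subset\Omega$. Its gradient $G$ is the sum of the gradient coefficients of the chosen cubes that contain $Q$.

Given all the gradients, the contribution of $Q$ to the exponent is $\operatorname{Re}(ze^{i\omega A})$, where $A$ is the constant coefficient of $Q$ and
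$$|z|^2\le F(G):=\iota^2\prod_{i=1}^r\min\{1,(2m_k/\omega G_i)^2\}.$$
For $C_0\ge4$, the quantity $Ee^{i\omega A}$ is negligible. Since $e^x\le1+x+x^2$ for $|x|\le1$, integrating out $A$ leaves a factor at most $(1+\tau)\{1+F(G)\}$. The factors $1+\tau$ have product at most 2. Also
$$\int F\le C\iota^2(m_k\eta_k)^r .$$

Now integrate out the gradients, from level $k_T$ to level $k_0$. Let $\Pi_i$ be the law of a gradient coefficient of $u$ at level $k_i$. Its density is at most $(m_{k_i}\eta_{k_i})^{-r}$. Put $M_i=(m_{k_{i+1}}/m_{k_i})^r\le e_n$ and
$$F_T=F*\Pi_T,\qquad F_i=\{(1+F_{i+1})^{M_i}-1\}*\Pi_i .$$
A cube of level $k_i$ that inherits the gradient $G$ from the lower levels contributes a factor at most $1+F_i(G)$.

As long as $M_i\sup F_{i+1}\le1$, we have $F_i\le2M_iF_{i+1}*\Pi_i$. Under these conditions $\int F_i\le2^T(m_k/m_{k_i})^r\int F$, and
$$\sup F_i\le C2^T\iota^2\Big(\frac{m_k^2\eta_k}{m_{k_i}^2\eta_{k_i}}\Big)^r\le e_n\iota^2\,2^{(k-k_i)(2-q)\rho}\le e_n(n/N)^2 .$$
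The last step uses $2\kappa=(2-q)_+\rho$. For large $C'$ this bound verifies the condition at the next level, so the induction goes through. Hence
$$\log\Xi\le1+m_0^r\sup F_0\le1+e_n(n/N)^2\eta_0^{-\rho}=o(b^{-\rho}).$$
Since $\mathrm{KL}\le\log(1+\chi^2)$, part (c) follows. $\square$

**Proof of Corollary 5.1.** Replacing $n$ by $n^{1+o(1)}$ as in Theorems 5.1 and 5.2 does not change the lower limit. This gives (a), and also (b), since $\kappa_q=0$ for $q\ge2$. Under the hypothesis of (c), both $\delta_n$ and $\delta_{n,\rho/2}$ equal $n^{-1/(\beta+\rho)+o(1)}$. $\square$

**Proof of Theorem 5.3.** We first justify the comment preceding the theorem. For a density of bounded variation, the score of $f_\eta$ has bounded first absolute moment. Its $L_k$-norms are $O(1/\eta)$ for every $k$. Hölder's inequality then gives $j(\eta)\le\eta^{1-o(1)}$.

(a) Theorem 5.1, Lemma 3.1(a) and inclusion of the models give $\alpha_0\le\alpha_2\le\alpha_1$. There is nothing more to prove if $\alpha_1=\alpha_0$. Otherwise take $\beta$ with $\alpha_0<1/(\beta+\rho)<\alpha_1$, and take $\gamma'$ slightly below $\gamma$. Put
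$$A=\frac{\beta+\rho-\kappa}{\gamma'+\rho-\kappa},\qquad s=A(\gamma'+\rho)=\beta+\rho+\kappa(A-1).\tag{A.13}$$

By Theorem 5.2(b) or (c), $\delta_{N,\kappa}<N^{-1/(\beta+\rho)}$ for all large $N$. Thus for every small $\varepsilon$ there is $\eta\le\varepsilon$ with
$$\eta^{2+\rho-\kappa}J(\eta)\ge\varepsilon^{\beta+\rho-\kappa}.$$
It follows that $J(\eta)\ge\varepsilon^{\beta-2}$. Since $j(\eta)\le\eta^{\gamma'}$, it also follows that $\eta\ge\varepsilon^A$. In particular $\beta\ge\gamma'$, which proves $\alpha_1\le1/(\gamma+\rho)$.

For $n=\varepsilon^{-s}$ these inequalities give $n\eta^{2+\rho}J(\eta)\ge1$. By monotonicity of $J$,
$$\delta_n\le\{nJ(\eta)\}^{-\alpha_0}\le n^{-\alpha_0\{1+(2-\beta)/s\}}.$$
With $\alpha=1/(\beta+\rho)$, we have
$$\frac{\alpha_0(2-\beta)}s=(\alpha-\alpha_0)\frac{1-\kappa/(\gamma'+\rho)}{1-\kappa\alpha}.\tag{A.14}$$
Let $\alpha\uparrow\alpha_1$ and $\gamma'\uparrow\gamma$.

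(b) Let $\kappa=\kappa_q>0$ and $\alpha=1/(\beta+\rho)$, so that $\gamma<\beta<2$. Define $A>1$ and $s$ by (A.13) with $\gamma'=\gamma$.

*Step 1: the density.* Put
$$t_1=1/4,\qquad\varepsilon_i=t_i^{(2-\gamma)/(2-\beta)},\qquad t_{i+1}=\varepsilon_i^A,\qquad L_i=\lfloor\log_2(1/t_i)\rfloor .$$
The $i$th *group* of frequencies consists of $1/t_i$ and of $1/t_i+2^u$ for $0\le u\le L_i$. Each frequency in this group receives a weight proportional to $t_i^\gamma L_i^{-2}$. The $L_i$ grow geometrically, so the weights can be normalized to sum to 1.

List the frequencies group by group as $\omega_1,\omega_2,\dots$, with weights $w_1,w_2,\dots$. In group $i$ the index $v$ is of the order of $L_i$. Let $h_v$ be the density proportional to $\varphi_1(y)\{1+\frac12\cos\omega_vy\}$. The error density is
$$\sum_vw_v\,h_v(y-v^2).$$

This density is within constant factors of a normal location mixture, so it is bounded and satisfies (A3). If $\gamma\ge1$, its variation is at most $C\sum_vw_v\omega_v<\infty$, and all its moments are finite because $w_v\le Ce^{-cv}$.

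*Step 2: the information.* With $\sigma^2=1+\eta^2$, the density $h_v*\varphi_\eta$ is proportional to
$$\varphi_\sigma(y)\Big\{1+\tfrac12e^{-\omega_v^2\eta^2/(2\sigma^2)}\cos(\omega_vy/\sigma^2)\Big\}.$$
By convexity of Fisher information, for $\eta\le1$,
$$J(\eta)\le C+C\sum_it_i^{\gamma-2}e^{-\eta^2/(2t_i^2)}.$$
Consequently $j(\eta)\le C\eta^\gamma$, and
$$J(\eta)\le Ct_i^{\gamma-2}=C\varepsilon_i^{\beta-2}\quad\text{for }\eta\ge\bar t_i:=t_{i+1}\log(1/t_{i+1}).$$

Take $n=\lfloor c\,\bar t_i^{-(\gamma+\rho)}\rfloor=\varepsilon_i^{-s+o(1)}$. No $\eta\le\bar t_i$ satisfies the inequality in (1.1). Hence $\delta_n\ge c(n\varepsilon_i^{\beta-2})^{-\alpha_0}$, and Corollary 5.1(a) gives
$$\alpha_2\le\alpha_0\{1+(2-\beta)/s\}.\tag{A.15}$$

Next define
$$T_v=4w_v^{-1}\,1\{|Y-v^2|\le v\}\,e^{i\omega_v(Y-v^2)}.$$
The $v$th mixture component falls outside this window with probability at most $Ce^{-cv^2}$. The other components fall inside it with at most the same probability, while $w_v\ge ce^{-Cv}$. Also $\int e^{i\omega_vy}h_v(y)\,dy\to1/4$. Therefore, uniformly for $|\theta|\le1$ as $v\to\infty$,
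$$E(T_v\mid X)=e^{i\omega_v\theta(X)}+o(1),\qquad E(|T_v|^2\mid X)\le C/w_v.\tag{A.16}$$

Apply the statistic with $\omega_v=1/t_i$ to $Y+t_iZ$. Its mean is multiplied by $e^{-1/2}$, up to $o(1)$. Comparing $\theta=0$ with $\theta=\pi t_i$ by the Cauchy–Schwarz inequality gives $D_{t_i}^2(\pi t_i)\ge cw_v$. By Lemma 3.1(b),
$$J(t_i)\ge cL_i^{-2}\varepsilon_i^{\beta-2}.\tag{A.17}$$

*Step 3: halving the error in the single model.* Let $t=t_{i+1}$, let $w$ be the common weight in its group, and let $\varepsilon\ge t$ be a small power of $1/2$. Suppose that $\bar\theta\in\Theta_{q,r}$ is available and that $u=\theta-\bar\theta$ has $\operatorname{osc}u\le\varepsilon$. If $q>1$, Taylor's formula gives $|\nabla u|\le C\varepsilon^{1-1/q}$.

Divide $[0,1]^r$ into large cubes with side a small multiple of $\varepsilon^{1/q}$. Divide each of these into $M$ equal small cubes, where
$$M\asymp(\varepsilon/t)^{r/\min(q,1)}=(\varepsilon/t)^{2(\rho-\kappa)}.$$
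The sides can be chosen so that $u$ oscillates by at most $\varepsilon/1000$ on each large cube and by at most $t/1000$ on each small cube.

Take the frequencies $\omega=1/t$ and $\omega'=1/t+1/\varepsilon$, with statistics $T$ and $T'$. Use two independent samples whose sizes are Poisson with mean $n'$. For a small cube $Q$, let $Z_Q$ be the sum of $Te^{-i\omega\bar\theta(X)}/n'$ over the observations of the first sample that fall in $Q$. Define $Z_Q'$ in the same way from $T'$, $\omega'$ and the second sample. For a large cube with center $x_0$, put
$$W=\sum_QZ_Q'\overline{Z_Q},$$
the sum being over its small cubes.

The beat appears through the identity
$$\omega'u(x)-\omega u(x')=u(x)/\varepsilon+\{u(x)-u(x')\}/t .$$
By (A.16), the ratio $EW/\sum_QP(X\in Q)^2$ is within $1/200$ of $e^{iu(x_0)/\varepsilon}$. Let $p\asymp\varepsilon^\rho/M$ be the volume of a small cube. The variables $Z_Q,Z'_Q$ are independent, with variances at most $Cp/(n'w)$. Hence
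$$\frac{\operatorname{Var}W}{|EW|^2}\le\frac C{Mpn'w}+\frac C{M(pn'w)^2}.$$
This is as small as desired when $n'$ is a large multiple of
$$w^{-1}\varepsilon^{-\rho}\sqrt M\ \asymp\ L_{i+1}^2\,t^{-(\gamma+\rho-\kappa)}\varepsilon^{-\kappa}=L_{i+1}^2\,\varepsilon_i^{-(\beta+\rho-\kappa)}\varepsilon^{-\kappa}.\tag{A.18}$$

Take the medians of the real and imaginary parts of $W$ over $CL_{i+1}$ repetitions. Except with probability $t^2$, the Poisson sample sizes are all at most $2n'$, and we obtain $u(x_0)/\varepsilon$ modulo $2\pi$ within $1/50$ for every large cube. The true values lie in an interval of length 1, so they are determined up to a common constant.

Thus $\theta$ is known within $\varepsilon/20$, up to a constant. Choose an element of $\Theta_{q,r}$ that fits this approximation within $\varepsilon/10$, up to a constant. Its error has oscillation at most $\varepsilon/2$.

*Step 4: conclusion.* We claim that for every small $\varepsilon$, a sample of size $\varepsilon^{-(\beta+\rho)-o(1)}$ gives an error of oscillation at most $\varepsilon$ in the single model, except with probability $C\varepsilon$.

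If $\varepsilon_i\le\varepsilon\le t_i$, then (A.17) gives $J(c\varepsilon)\ge\varepsilon^{\beta-2+o(1)}$, and Theorem 5.1 applies.

If $t_{i+1}\le\varepsilon<\varepsilon_i$, first reach the accuracy $\varepsilon_i$ by Theorem 5.1. Then apply Step 3 at most $L_{i+1}+1$ times, with fresh observations each time. By (A.18), each application needs at most $\varepsilon^{-(\beta+\rho)-o(1)}$ observations. This proves the claim, and so $\alpha_1\ge\alpha$.

The right side of (5.1) is strictly increasing in $\alpha_1$. By (A.14) and (A.15), $\alpha_2-\alpha_0$ is at most its value at $\alpha$. Part (a) therefore forces $\alpha_1=\alpha$ and equality in (5.1). Since $\kappa>0$ and $\alpha<1/(\gamma+\rho)$, the fraction in (5.1) is less than 1. Hence $\alpha_2<\alpha_1$. $\square$
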